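# Exact Scaling Exponents for Noiseless Regression with Wide Neural Networks on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast infinitely wide ReLU networks in the kernel regime learn a smooth function from $n$ noiseless samples on a bounded domain in $\mathbb R^d$. For uniform inputs and a generic target, the mean squared test error is of exact order $n^{-1-2/d}$ for the neural tangent kernel of any depth, and $n^{-1-4/d}$ when only the output layer is trained. These laws differ from the $4/d$ law suggested by piecewise linear interpolation, and from the laws derived on lattices and spheres. They are set by the boundary of the domain. The result covers all Lipschitz domains, all Matérn kernels, and input densities that vanish at the boundary, with no logarithmic gap. Ridge regularization and early stopping cannot improve it. We also obtain the exact source exponent of a generic smooth target. Finally, on smooth domains with $d\ge3$, optimal selection of the training inputs multiplies the exponent by exactly $d/(d-1)$.

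## 1 Introduction

Predicting how test error falls with the amount of data is a central problem in the theory of deep learning. In experiments the decay often follows a power law $n^{-\alpha}$ (Hestness et al., 2017; Kaplan et al., 2020). We call $\alpha$ the data exponent. In this work we compute it for wide ReLU networks that fit noiseless samples of a smooth function on a bounded region, such as a cube. The bottleneck turns out to be the edge of the region.

There are two competing predictions. Sharma and Kaplan (2022) argued that a ReLU network acts as a piecewise linear interpolant, which gives the exponent $4/d$ in the number of parameters. Bahri et al. (2024) applied this argument to the number of samples. On the other hand, a wide network behaves as a kernel method (Jacot et al., 2018; Lee et al., 2019), and calculations on lattices and spheres give $2+2/d$ for the tangent kernel and smooth targets (Spigler et al., 2020; Bordelon et al., 2020; Paccolat et al., 2021). The rigorous theory of kernel learning curves does not decide the matter. It expresses the rate through a source exponent, which is assumed to be given (Caponnetto and De Vito, 2007; Li et al., 2023).

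A related question is how much the exponent can be improved by choosing the data. Sorscher et al. (2022) showed that pruning can beat power laws in a perceptron model. In our setting we find the best exponent attainable by any selection rule, including rules that know the target.

Section 2 fixes the setting, and Section 3 states and discusses the results. Sections 4 and 5 develop the analytic tools, and Section 6 derives the learning curve. The longer proofs are in the appendices.

## 2 Notation and Problem Setup

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Put $b(x)=\operatorname{dist}(x,\partial\Omega)$ and $\Omega_r=\{x\in\Omega:b(x)>r\}$. Inputs have a density $\rho$ on $\Omega$ with
$$\rho(x)\asymp b(x)^\gamma,\qquad\gamma\ge0 .$$
The uniform distribution has $\gamma=0$. The labels are $f(x_i)$, and the test error of $\hat f$ is $\|f-\hat f\|_\rho^2=\int_\Omega(f-\hat f)^2\rho$.

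Let $\xi>0$ and $s=(d+\xi)/2$, so that $s>1$. We consider continuous positive definite kernels $K$ on $\mathbb R^d$ with two properties.

- **(K1)** On every ball $D$, the reproducing kernel Hilbert space (RKHS) of $K$ is the Sobolev space $H^s(D)$, with an equivalent norm.
- **(K2)** The integral operator with kernel $K$ is a classical pseudodifferential operator of order $-2s$. Its symbol is even, meaning that the term of degree $-2s-j$ has parity $(-1)^j$ in the frequency.

Matérn kernels of smoothness $\nu$ satisfy these conditions with $\xi=2\nu$. So do the kernels of a ReLU network with input $\bar x=(x,1)$, Gaussian initialization, and $\ell\ge1$ hidden layers. To write them down, let $\theta_0$ be the angle between $\bar x$ and $\bar y$, and let $\pi\cos\theta_{j+1}=\sin\theta_j+(\pi-\theta_j)\cos\theta_j$. Then
$$K^{\rm NTK}(x,y)=|\bar x||\bar y|\sum_{j=0}^{\ell}\cos\theta_j\prod_{i=j}^{\ell-1}\Big(1-\frac{\theta_i}{\pi}\Big),\qquad K^{\rm out}(x,y)=|\bar x||\bar y|\cos\theta_\ell .$$
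The tangent kernel has $\xi=1$ and the output-layer kernel has $\xi=3$ (Appendix A).

Let $\mathcal H=H^s(\Omega)$ be the RKHS on $\Omega$. Norms and inner products without subscripts are those of $\mathcal H$. For a finite set $X\subset\Omega$, let $P_X$ be the orthogonal projection onto the span of $K(\cdot,x)$, $x\in X$. Thus $P_Xf$ is the minimum norm interpolant. It is the infinite-width limit of gradient descent run to convergence from zero initial output (Jacot et al., 2018; Lee et al., 2019). For two-layer networks in the standard parametrization, the relevant kernel is $K^{\rm out}$ even when both layers are trained (Jin and Montúfar, 2023).

Our lower bounds apply to all estimators in
$$\mathcal A(X)=\{g\in\operatorname{ran}P_X:\ \|g\|\le\|f\|\}.$$
This set contains the interpolant and every ridge estimator. It also contains every gradient descent iterate $f-(I-\eta\Sigma_X)^jf$ with $\eta\|\Sigma_X\|\le1$, where $\Sigma_X$ is the empirical covariance operator.

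A Lipschitz domain has a smooth vector field pointing uniformly inward (Grisvard, 1985, Lemma 1.5.1.9). We can therefore fix a smooth compactly supported field $V$, with flow $\Phi_t$, and a number $t_0\in(0,1]$ such that
$$B(\Phi_t(x),2t)\subset\Omega\qquad\text{for }x\in\bar\Omega,\ 0<t\le t_0. \tag{1}$$
Define $T_tg=g\circ\Phi_t$ on $\mathcal H$. Its adjoint moves kernel centers along the flow: $T_t^*K(\cdot,x)=K(\cdot,\Phi_t(x))$. The *boundary energy* of $f\in H^{s+1}(\Omega)$ is
$$\mathcal B(f)=\lim_{t\downarrow0}\frac{\|f-T_t^*f\|^2}{t}.$$
Lemma 7 shows that the limit exists.

The positive constants $c,C$ depend only on $K,\Omega,\rho,V$. In Theorems 4 and 5 and their proofs they may also depend on $f$, as may all terms $O(\cdot)$ and $o(\cdot)$.

## 3 Main Results

### 3.1 Random Training Data

**Theorem 1 (Data exponent).** *Assume (K1) and (K2), and let $X$ consist of $n$ independent samples from $\rho$. Put*
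$$\alpha=1+\frac{\xi+1}{d+\gamma}.$$
*Then every $f\in H^{s+1}(\Omega)$ satisfies*
$$c\,\mathcal B(f)\le\liminf_{n\to\infty}n^\alpha\,\mathbb E\inf_{\hat f\in\mathcal A(X)}\|f-\hat f\|_\rho^2\le\limsup_{n\to\infty}n^\alpha\,\mathbb E\|f-P_Xf\|_\rho^2\le C\,\mathcal B(f).$$

The proof is completed in Section 6. The error has order $n^{-\alpha}$ exactly when $\mathcal B(f)>0$. The next theorem, proved in Appendix D, shows that this is the typical case.

**Theorem 2 (Generic targets have positive boundary energy).** *The set $\{\mathcal B=0\}$ is a closed subspace of $H^{s+1}(\Omega)$ of infinite codimension. Moreover, $\mathcal B(f)>0$ in the following cases.*

*(a) For almost every $(w,w_0)$, if $f(x)=\sigma(w\cdot x+w_0)$ and $\sigma$ is real analytic and not a polynomial.*

*(b) Almost surely, if $f$ is a Gaussian process with full support in $H^{s+1}(\Omega)$, such as one with squared exponential covariance.*

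**Corollary 3 (Wide ReLU networks).** *Let the inputs be uniform on $\Omega$ and let $\mathcal B(f)>0$. At every depth, the expected test error is $\Theta(n^{-1-2/d})$ for $K^{\rm NTK}$ and $\Theta(n^{-1-4/d})$ for $K^{\rm out}$. No choice of ridge parameter or stopping time improves these orders.*

### 3.2 Training Time and Data Selection

Let $(\lambda_k,\varphi_k)$ be the orthonormal eigenpairs of $K$ on $L^2(\rho)$, and let $f_k=\langle f,\varphi_k\rangle_\rho$. Gradient flow on the population loss has error $\sum_kf_k^2e^{-2\lambda_k\tau}$ at time $\tau$.

**Theorem 4 (Source exponent and training time).** *Let $f\in H^{s+1}(\Omega)$ have $\mathcal B(f)>0$, and put $q=1/(d+\xi+\gamma)$. Then $\sum_kf_k^2\lambda_k^{-p}$ is finite if and only if $p<1+q$. As $\tau\to\infty$,*
$$\sum_kf_k^2e^{-2\lambda_k\tau}\asymp\tau^{-1-q}.$$

**Theorem 5 (Optimal data selection).** *Let $d\ge3$, $\gamma=0$, and let $\partial\Omega$ be smooth. If $f\in C^\infty(\bar\Omega)$ and $\mathcal B(f)>0$, then as $n\to\infty$,*
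$$\inf_{X\subset\Omega,\,|X|\le n}\ \inf_{\hat f\in\mathcal A(X)}\|f-\hat f\|_\rho^2\asymp n^{-(d+\xi+1)/(d-1)}.$$
*This order is attained by interpolation on an explicit set that does not depend on $f$.*

The proofs are in Appendices F and G.

### 3.3 Discussion of the Main Results

**Interpretation.** For uniform test inputs, the exponents are as follows. The last column is the earlier prediction for domains without boundary.

| Kernel | Random data | Selected data | Training time | No boundary |
|---|---|---|---|---|
| Tangent or Laplace | $1+\frac2d$ | $1+\frac3{d-1}$ | $1+\frac1{d+1}$ | $2+\frac2d$ |
| Output layer | $1+\frac4d$ | $1+\frac5{d-1}$ | $1+\frac1{d+3}$ | $2+\frac6d$ |

The following picture explains the exponent. The estimator is a combination of kernels centered inside $\Omega$. Representing a generic smooth function in this way requires coefficients that are singular at $\partial\Omega$. A random sample resolves the singularity only down to the spacing $t=n^{-1/(d+\gamma)}$ of the points near the boundary. This leaves an error of size $t^s$ on a layer of probability $t^{1+\gamma}$.

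For Gaussian features with eigenvalues $k^{-a}$ and source exponent $p\le2$, the predicted data exponent is $ap$ (Bordelon et al., 2020; Cui et al., 2021). Here $a=2s/d$ and $p=1+q$. Theorem 1 confirms this formula for $\gamma=0$. It shows that the formula is too optimistic for every $\gamma>0$.

The results concern fixed dimension, smooth targets and the kernel regime. They do not describe experiments with nonsmooth teachers or feature learning, where $4/d$ has been observed.

**Strategy of the proof.** We expand $\|f-T_t^*f\|^2$ to first order in $t$. Moving the kernel centers in a cone of inward directions bounds their singularity from above, and the same expansion produces a test function that bounds it from below. For the upper bound on the error, we fill each large hole in the sample with a fixed number of extra points and use exchangeability. This avoids the logarithm caused by the largest hole. For the lower bound, we use that a fixed fraction of the small balls along the boundary contain no data.

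**Related works.** Boundary effects are classical in spline theory. Rice and Rosenblatt (1983) showed that they can dominate the bias of univariate smoothing splines. The closest results are those of Johnson (1998, 2001) on polyharmonic splines of integer order $s$. He proved the $L^2$ order $s+\frac12$ in the fill distance on smooth domains, and showed that it is sharp using specially placed points in a ball. Löhndorf and Melenk (2017) gave a PDE proof of the upper bound. Johnson (2000) and Hangelbroek (2018) studied how extra points near the boundary restore accuracy. Karvonen et al. (2025) study how boundary conditions enter the faster rates of general kernels.

The gain of half an order is thus known for polyharmonic splines. Our results cover fractional orders, nonstationary network kernels, Lipschitz domains and vanishing densities. They also give matching bounds for each target, under random sampling and under optimal selection.

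For random inputs with $\gamma=0$, the standard bound for $f\in\mathcal H$ is $O((\log n/n)^{2s/d})$. The logarithm is necessary in the worst case over targets (Krieg and Sonnleitner, 2024), and Krieg et al. (2022) remove it for a fixed target with a different algorithm. Velikanov and Yarotsky (2021) derived training time exponents for targets that are themselves singular. Tomasini et al. (2022) found a failure of the Gaussian prediction when the density vanishes at a jump of the labels.

Our use of inward motions adapts the method of Savaré (1998); see Borthagaray and Nochetto (2023) for fractional operators. Appendix G uses the regularity theory of Hörmander and Grubb (Grubb, 2015) and an interior estimate in the manner of Nitsche and Schatz (1974).

## 4 Sobolev Norms at a Given Scale

For distributions on $\mathbb R^d$, with the unitary Fourier transform, put
$$\|w\|_{\sigma,r}^2=\int(r^{-2}+|\omega|^2)^\sigma|\widehat w(\omega)|^2\,d\omega,\qquad\|w\|_\sigma=\|w\|_{\sigma,1}.$$
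Let $g\mapsto\tilde g$ be Stein's extension from $\Omega$ to $\mathbb R^d$. It is bounded on both $L^2$ and $H^s$.

Each $g\in\mathcal H$ defines a distribution $u_g(\phi)=\langle g,\phi|_\Omega\rangle$ supported in $\bar\Omega$. It satisfies $Ku_g=g$ on $\Omega$, and $\|u_g\|_{-s}\asymp\|g\|$ by (K1). If $g=\sum_ic_iK(\cdot,x_i)$, then $u_g=\sum_ic_i\delta_{x_i}$. We write $u=u_f$ for the target.

Put $L=\|V\|_\infty+1$. Fix $\chi\in C_c^\infty(B(0,2L))$ equal to $1$ on $B(0,L)$, and let $\chi_{x,r}=\chi((\cdot-x)/r)$. Let $[g]_{x,r}$ be the Sobolev–Slobodeckij seminorm of order $s$ on $B(x,2Lr)$. By (1), for $x\in\Omega$ and $r\le t_0$,
$$D_{x,r}:=B(\Phi_r(x),r)\subset\Omega_r\cap B(x,Lr). \tag{2}$$

Choose points in the unit ball that are unisolvent for polynomials of degree less than $s$. Surround them by balls, called *cells*, so small that any choice of one point per cell is uniformly unisolvent. Every other ball inherits cells by translation and scaling. A set *fills* a ball if it meets all of its cells.

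**Lemma 6 (Local estimates).** *Let $0<r\le t_0$.*

*(a) For $\sigma=\pm s$, we have $\|w\|_{\sigma,r}^2\asymp r^{-d}\int\|\chi_{x,r}w\|_{\sigma,r}^2\,dx$.*

*(b) For $g\in H^s(\mathbb R^d)$, we have $\int[g]_{x,r}^2\,dx\le Cr^d\|g\|_s^2$. If the zeros of $g$ fill a ball of radius $r$ contained in $B(x,Lr)$, then*
$$r^{-\xi/2}|g(x)|+\|\chi_{x,r}g\|_{s,r}\le C[g]_{x,r}.$$

*(c) For $g\in\mathcal H$, we have $\|\tilde g\|_{s,r}\le C\big(\|g\|+r^{-s}\|g\|_{L^2(\Omega_r)}\big)$.*

The proof is in Appendix B. We measure the singularity of $u$ at scale $r$, overall and near the boundary, by
$$S(r)=\|u\|_{-s,r}^2,\qquad S_\partial(r)=r^{-d}\int_{\{x\in\mathbb R^d:\ b(x)\le3Lr\}}\|\chi_{x,r}u\|_{-s,r}^2\,dx .$$
The function $S$ is increasing, and $S(ar)\le a^{2s}S(r)$ for $a\ge1$. Since $\langle f,g\rangle=u(\tilde g)$, part (c) gives
$$|\langle f,g\rangle|\le CS(r)^{1/2}\big(\|g\|+r^{-s}\|g\|_{L^2(\Omega_r)}\big)\le CS(r)^{1/2}\big(\|g\|+r^{-s-\gamma/2}\|g\|_\rho\big). \tag{3}$$

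## 5 The Boundary Energy

For $a\in\mathbb R^d$ with $|a|\le1$, the map $\Phi_{t,a}=\Phi_t+ta$ sends $\Omega$ into itself by (1). Let $T_{t,a}g=g\circ\Phi_{t,a}$.

**Lemma 7 (First variation).** *There are bounded operators $M_a$ on $\mathcal H$, affine in $a$, such that*
$$T_{t,a}T_{t,a}^*=I+tM_a+O(t^2)$$
*in operator norm. For $f\in H^{s+1}(\Omega)$, uniformly in $|a|\le1$,*
$$\|f-T_{t,a}^*f\|^2=t\,\big\langle f,\ M_af-2(V+a)\cdot\nabla f\big\rangle+o(t).$$

In particular,
$$\mathcal B(f)=\langle f,M_0f\rangle-2\langle f,V\cdot\nabla f\rangle. \tag{4}$$

**Proposition 8 (Size of the singularity).** *Let $f\in H^{s+1}(\Omega)$ and $t\downarrow0$.*

*(a) $S(t)\le C\mathcal B(f)\,t+o(t)$.*

*(b) There is $g_t\in\mathcal H$ vanishing on $\Omega_{Lt}$ such that both $\langle f,g_t\rangle$ and $\|g_t\|^2$ equal $\mathcal B(f)\,t+o(t)$.*

*(c) $S_\partial(t)\ge c\,\mathcal B(f)\,t-o(t)$.*

Both results are proved in Appendix C.

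## 6 The Learning Curve for Random Inputs

In this section $t=n^{-1/(d+\gamma)}\le t_0$, so that $t^{2s+\gamma+1}=n^{-\alpha}$. For $z\ge t$, put
$$U_z=\{x\in\Omega:\max(b(x),t)\ge z\},\qquad h_z=(nz^\gamma)^{-1/d}.$$
Thus $U_t=\Omega$ and $h_t=t$. The number $h_z\le t$ is the typical spacing of the sample at depth $z$.

**Proposition 9 (Sampling inequality in expectation).** *Let $f\in\mathcal H$ and $e=f-P_Xf$. For $z\ge t$,*
$$\mathbb E\|e\|_{L^2(U_z)}^2\le Ch_z^{2s}\big(S(t)+\mathbb E\|e\|^2\big).$$

The proof is in Appendix E. For the lower bound, let $Z_X(r)$ be the integral defining $S_\partial(r)$, restricted to those $x$ with $X\cap B(x,2Lr)=\emptyset$.

**Lemma 10 (Empty balls force an error).** *For every finite $X\subset\Omega$, every $\hat f\in\mathcal A(X)$ and all $r,r'\le t_0$,*
$$Z_X(r)\le C\big(S(r')+r'^{\,-2s-\gamma}\|f-\hat f\|_\rho^2\big).$$

*Proof.* Let $e=f-\hat f$. The distributions $u_e$ and $u$ agree away from $X$. Lemma 6(a) therefore gives $Z_X(r)\le C\|u_e\|_{-s,r}^2\le C\|e\|^2$. Since $\|\hat f\|\le\|f\|$, we have $\|e\|^2\le2\langle f,e\rangle$. Apply (3) at scale $r'$, and then Young's inequality. ∎

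**Proof of Theorem 1.** Let $e=f-P_Xf$ and $Y=\mathbb E\|e\|^2\le\|f\|^2$. We have $\|e\|^2=\langle f,e\rangle$. The first inequality in (3) and Proposition 9 with $z=t$ give
$$Y\le CS(t)^{1/2}(S(t)+Y)^{1/2},$$
so $Y\le CS(t)$.

If $\gamma=0$, Proposition 9 now gives $\mathbb E\|e\|_\rho^2\le Ct^{2s}S(t)$. If $\gamma>0$, put $z_i=2^it$. Then $\rho\le C\sum_{i\ge0}z_i^\gamma1_{U_{z_i}}$, and
$$\sum_{i\ge0}z_i^\gamma h_{z_i}^{2s}=t^{2s+\gamma}\sum_{i\ge0}2^{-i\gamma\xi/d}\le Ct^{2s+\gamma}.$$
In both cases $\mathbb E\|e\|_\rho^2\le Ct^{2s+\gamma}S(t)$. Proposition 8(a) gives the upper bound.

If $b(x)\le3Lt$, the ball $B(x,2Lt)$ has probability at most $Ct^{d+\gamma}=C/n$. For large $n$ it is empty with probability at least $c$. Hence $\mathbb EZ_X(t)\ge cS_\partial(t)$. Take $r=t$ and $r'=\varepsilon t$ in Lemma 10. By Proposition 8,
$$\liminf_{n\to\infty}n^\alpha\,\mathbb E\inf_{\hat f\in\mathcal A(X)}\|f-\hat f\|_\rho^2\ge\varepsilon^{2s+\gamma}(c-C\varepsilon)\,\mathcal B(f).$$
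A small $\varepsilon$, independent of $f$, gives the lower bound. ∎

## 7 Conclusion

On a bounded domain, the noiseless learning curve of a wide ReLU network on a generic smooth target is governed by one quadratic form of the target, its boundary energy. Further smoothness, more layers and regularization leave the exponent unchanged. A density that vanishes at the boundary lowers the exponent toward $1$, and optimal data selection raises it by the factor $d/(d-1)$. We have not shown that $n^\alpha$ times the error converges. The optimal selection exponent for $d=2$, and the exponents under feature learning, are also left open.

## Appendix

Appendix A checks the kernel assumptions. Appendices B, C and E prove the results of Sections 4–6. Appendices D, F and G prove Theorems 2, 4 and 5. We use standard facts about pseudodifferential operators: Sobolev boundedness, commutators, pseudolocality, parametrices and Gårding's inequality (Hörmander, 1985, Section 18.1).

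### A Kernels of ReLU Networks

Write $K=|\bar x||\bar y|\,k(\theta_0)$, and regard $k$ as a kernel on $\mathbb S^d$. Its eigenvalue in degree $m$ is $O(m^{-d-\xi})$, and has exactly this order for large even $m$. For $\ell=1$ see Bach (2017, Appendix D) and Bietti and Mairal (2019, Proposition 5). For $\ell\ge2$ see Bietti and Bach (2021, Corollaries 2 and 3).

All even eigenvalues are positive. Indeed, $k$ is a power series in $\cos\theta_0$ with nonnegative coefficients, and it must contain arbitrarily high even powers. An even power $j$ has positive eigenvalues in all even degrees up to $j$.

The RKHS of $k$ therefore lies in $H^s(\mathbb S^d)$ and contains all even functions of that space. The map $x\mapsto\bar x/|\bar x|$ sends a closed ball diffeomorphically into an open hemisphere. Every $H^s$ function on the image has an even extension. This proves (K1).

Next, $2\sin(\theta_{j+1}/2)=\theta_j\sqrt{1+O(\theta_j)}$, and the radicand is analytic. Thus $k$ is smooth on $(0,\pi)$ and extends analytically across $0$. For $K^{\rm out}$ we also have $k'(0)=0$. Splitting into even and odd parts gives, near $0$,
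$$k(\theta)=k_0(\theta^2)+\theta^\xi k_1(\theta^2),$$
with $k_0,k_1$ analytic and $\xi=1$ or $3$, respectively.

The function $\theta_0^2$ is smooth in $(x,y)$ and has a positive definite quadratic leading term in $x-y$. So, up to a smooth kernel, $K$ has an expansion in terms that are homogeneous in $x-y$ of degree $\xi+j$ and parity $(-1)^j$. Such a kernel defines a classical pseudodifferential operator, whose symbol terms are the Fourier transforms of these terms (Hsiao and Wendland, 2008, Section 7.1). They have degree $-d-\xi-j$ and the same parity. This proves (K2). ∎

### B Proof of Lemma 6

(a) By scaling we may take $r=1$. By Plancherel's theorem in $x$, the integral equals
$$\iint(1+|\omega|^2)^\sigma|\widehat\chi(\omega-\omega')|^2|\widehat w(\omega')|^2\,d\omega\,d\omega'.$$
Peetre's inequality gives both bounds.

(b) The first claim is Fubini's theorem. For the second, again take $r=1$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) gives a polynomial $p$ of degree less than $s$ with $\|g-p\|_{H^s(B(x,2L))}\le C[g]_{x,1}$. Since $s>d/2$, the same bound holds in $L^\infty$. Hence $|p|\le C[g]_{x,1}$ at a point of every cell. By unisolvence, $\|g\|_{H^s(B(x,2L))}\le C[g]_{x,1}$, which gives the claim.

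(c) Repeat this argument for $\tilde g$, controlling $p$ by its $L^2$ norm on $D_{x,r}$. By (2), for $x\in\Omega$,
$$|g(x)|^2\le Cr^\xi[\tilde g]_{x,r}^2+Cr^{-d}\|g\|_{L^2(\Omega_r\cap B(x,Lr))}^2 .$$
Integrating gives $\|g\|_{L^2(\Omega)}\le C(r^s\|g\|+\|g\|_{L^2(\Omega_r)})$. Finally, $\|\tilde g\|_{s,r}\le C(\|\tilde g\|_s+r^{-s}\|\tilde g\|_0)$, and the extension is bounded. ∎

### C Proofs of Lemma 7 and Proposition 8

**Proof of Lemma 7.** The distribution associated with $T_{t,a}^*g$ is the push-forward of $u_g$ under $\Phi_{t,a}$. Hence
$$\langle T_{t,a}^*g,T_{t,a}^*g'\rangle=u_g(K_{t,a}u_{g'}),\qquad K_{t,a}(x,y)=K(\Phi_{t,a}(x),\Phi_{t,a}(y)).$$
For a smooth field $W$, let $\mathcal L_W=W(x)\cdot\nabla_x+W(y)\cdot\nabla_y$. Then $\mathcal L_WK$ is the kernel of the operator $[W\cdot\nabla,K]-K\circ(\operatorname{div}W)$. So $\mathcal L_W$ preserves the class of operators of order $-2s$.

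Put $W_t=(\partial_t\Phi_{t,a})\circ\Phi_{t,a}^{-1}$. The first two $t$-derivatives of $K_{t,a}$ are the pullbacks under $\Phi_{t,a}$ of
$$\mathcal L_{W_t}K\qquad\text{and}\qquad(\mathcal L_{W_t}^2+\mathcal L_{\partial_tW_t})K.$$
Both define uniformly bounded bilinear forms on $H^{-s}$ distributions supported in a fixed ball. Taylor's formula holds on smooth test functions and extends by density. It gives the first claim, with $\langle g,M_ag'\rangle=u_g\big((\mathcal L_{V+a}K)u_{g'}\big)$.

For $f\in H^{s+1}(\Omega)$, we have $T_{t,a}f=f+t(V+a)\cdot\nabla f+o(t)$ in $\mathcal H$, uniformly in $a$. The second claim now follows from
$$\|f-T_{t,a}^*f\|^2=\langle f,(T_{t,a}T_{t,a}^*-I)f\rangle-2\langle f,T_{t,a}f-f\rangle.\qquad∎$$

**Proof of Proposition 8.** (a) Let $u_{t,a}$ be the push-forward of $u$ under $\Phi_{t,a}$. It is the translate of $u_{t,0}$ by $ta$. Translations preserve $\|\cdot\|_{-s}$, so
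$$\|u(\cdot-ta)-u\|_{-s}\le\|u-u_{t,0}\|_{-s}+\|u_{t,a}-u\|_{-s}\le C\|f-T_t^*f\|+C\|f-T_{t,a}^*f\|.$$
The leading coefficient in Lemma 7 is affine in $a$, so its average over $|a|\le1$ is $\mathcal B(f)$. Therefore
$$\int_{|a|\le1}\|u(\cdot-ta)-u\|_{-s}^2\,da\le C\mathcal B(f)\,t+o(t).$$
Since $s\ge1$ and $t\le1$,
$$\Big(\frac{1+|\omega|^2}{t^{-2}+|\omega|^2}\Big)^s\le t^2+\min(1,t^2|\omega|^2)\le t^2+C\int_{|a|\le1}|e^{ita\cdot\omega}-1|^2\,da.$$
Integrate against $(1+|\omega|^2)^{-s}|\widehat u|^2$ to obtain (a).

(b) Let $p_t=f-T_t^*f$, so that $\|p_t\|^2=\mathcal B(f)t+o(t)$. By Lemma 7,
$$T_tp_t=(T_tf-f)-(T_tT_t^*-I)f$$
has norm $O(t)$. Define on $\Omega$
$$g_t=p_t-\widetilde{T_tp_t}\circ\Phi_t^{-1}.$$
Then $\|g_t-p_t\|=O(t)$ and $T_tg_t=0$. Thus $g_t$ vanishes on $\Phi_t(\Omega)$, which contains $\Omega_{Lt}$. Also $\langle T_t^*f,g_t\rangle=0$, so $\langle f,g_t\rangle=\langle p_t,g_t\rangle$. This number and $\|g_t\|^2$ both equal $\|p_t\|^2+O(t^{3/2})$.

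(c) We may assume $\mathcal B(f)>0$. Lemma 6(c) at scale $Lt$ gives
$$\|\tilde g_t\|_{s,t}\le C\|g_t\|. \tag{5}$$
The function $t^{-d}\int\chi_{x,t}^2\,dx$ is a positive constant, so
$$\langle f,g_t\rangle=c\,t^{-d}\int u(\chi_{x,t}^2\tilde g_t)\,dx.$$
If $b(x)>3Lt$, then $\chi_{x,t}^2\tilde g_t$ vanishes on $\Omega$ and the integrand is zero. Cauchy–Schwarz, Lemma 6(a) and (5) give $\langle f,g_t\rangle^2\le CS_\partial(t)\|g_t\|^2$. Now use (b). ∎

### D Proof of Theorem 2

By its definition and (4), $\mathcal B$ is a nonnegative quadratic form with
$$\mathcal B(g)\le C\big(\|g\|^2+\|V\cdot\nabla g\|^2\big). \tag{6}$$
Its zero set $\mathcal N$ is therefore a closed subspace of $H^{s+1}(\Omega)$.

For smooth $g$, we have $\partial_tT_tg=V\cdot\nabla T_tg=T_t(V\cdot\nabla g)$. By (4),
$$\frac{d}{dt}\|T_tg\|^2\ge-C\|T_tg\|^2-\mathcal B(T_tg).$$
If $T_{t_0}g=0$, integration gives
$$\|g\|^2\le C\int_0^{t_0}\mathcal B(T_tg)\,dt. \tag{7}$$

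Fix $x_0\in\partial\Omega$. By (1), $V(x_0)\ne0$. Since $d\ge2$, there is a smooth $\eta$ near $x_0$ with $V\cdot\nabla\eta=0$ and $\nabla\eta\ne0$. Choose a smooth cutoff $\phi$ with $\phi(x_0)=1$, supported in this neighborhood and away from $\Phi_{t_0}(\bar\Omega)$. Put
$$g_k=k^{-s}\phi\cos(k\eta).$$
Then $T_{t_0}g_k=0$. Interpolation between integer Sobolev norms gives $\|g_k\|\asymp1$ for large $k$. Both $g_k$ and $V\cdot\nabla g_k=k^{-s}(V\cdot\nabla\phi)\cos(k\eta)$ are bounded in $\mathcal H$ and tend to zero in $L^2$. Hence they tend to zero weakly in $\mathcal H$.

Suppose that $\mathcal N$ has finite codimension. Then $\mathcal B$ is a finite sum of squares of linear functionals. By (6), each has the form $g\mapsto\langle g,v\rangle+\langle V\cdot\nabla g,v'\rangle$. So $\mathcal B(T_tg_k)\to0$ for every $t$, with a uniform bound. This contradicts (7).

In particular, some nonzero continuous functional $\Lambda$ on $H^{s+1}(\Omega)$ vanishes on $\mathcal N$. In case (b), $\Lambda(f)$ is a nondegenerate Gaussian variable, so it is almost surely nonzero.

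In case (a), $\Lambda(\sigma(w\cdot x+w_0))$ is analytic in $(w,w_0)$. If it vanished identically, differentiation at $w=0$ would give $\sigma^{(|\beta|)}(w_0)\Lambda(x^\beta)=0$ for all $\beta$ and $w_0$. Then $\Lambda$ would vanish on the polynomials, which are dense. So its zero set has measure zero. ∎

### E Proof of Proposition 9

For a finite set $X'$, put $e'=f-P_{X'}f$ and $\mu'=u-u_{e'}$. Then $\mu'$ is a combination of point masses on $X'$. Define
$$Q_{X'}(x,r)=\|\chi_{x,r}\mu'\|_{-s,r}^2+[\tilde e']_{x,r}^2 .$$
By Lemma 6(a) and (b),
$$\int Q_{X'}(x,r)\,dx\le Cr^d\big(S(r)+\|e'\|^2\big). \tag{8}$$

**Step 1: adding points near $x$.** Suppose that $X$ fills $D_{x,r}$, that $X\subset X'$, and that $X'\setminus X\subset B(x,Lr)$. We claim that
$$|e(x)|^2\le Cr^\xi Q_{X'}(x,r). \tag{9}$$
The function $g=e-e'=P_{X'}f-P_Xf$ vanishes on $X$, so it is orthogonal to $P_Xf$. Also $\chi_{x,r}=1$ on $X'\setminus X$. By Lemma 6(b),
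$$\|g\|^2=\mu'(\tilde g)=\mu'(\chi_{x,r}^2\tilde g)\le\|\chi_{x,r}\mu'\|_{-s,r}\|\chi_{x,r}\tilde g\|_{s,r}\le C\|\chi_{x,r}\mu'\|_{-s,r}\|g\|.$$
The same lemma gives $|g(x)|\le Cr^{\xi/2}\|g\|$ and $|e'(x)|\le Cr^{\xi/2}[\tilde e']_{x,r}$. This proves (9).

**Step 2: probabilities of cells.** Write $h=h_z$ and $r_j=2^jh$ for $0\le j\le J$, where $J$ is the largest index with $r_J\le t_0$. Fix $x\in U_z$. On $D_{x,r_j}$, we have
$$b\ge\max\big(r_j,\ b(x)-Lr_j\big)\ge z/(L+1).$$
For $z=t$ this uses $r_j\ge t$, and for $z>t$ it uses $b(x)\ge z$. So every cell $A$ of this ball satisfies
$$n\rho(A)\ge cnz^\gamma r_j^d=c\,2^{jd}. \tag{10}$$
Let $j(x)$ be the first index $j\le J$ for which $X$ fills $D_{x,r_j}$, and put $j(x)=\infty$ if there is none.

**Step 3: exchangeability.** Fix an integer $k>4s/d$. Let $X'$ consist of $X$ and $k$ further independent samples. Let $1\le j\le J$, and let $A$ be a cell of $D_{x,r_{j-1}}$. Write $E_A$ for the event that $X$ misses $A$ and fills $D_{x,r_j}$.

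For each set $I$ of $k$ indices, consider the event that the points of $X'$ in $A$ are exactly those indexed by $I$. These $\binom{n+k}{k}$ events are disjoint, and $Q_{X'}$ is symmetric in the points. Hence, by (9),
$$\begin{aligned}\mathbb EQ_{X'}(x,r_j)&\ge\binom{n+k}{k}\,\mathbb E\big[Q_{X'}(x,r_j)\,1_{E_A}\,1\{x_{n+1},\dots,x_{n+k}\in A\}\big]\\&\ge c\,(n\rho(A))^k\,r_j^{-\xi}\,\mathbb E\big[e(x)^21_{E_A}\big].\end{aligned}$$
The event $j(x)=j$ is contained in the union of the events $E_A$ over the cells. By (10),
$$\mathbb E\big[e(x)^21\{j(x)=j\}\big]\le C\,2^{-jdk}r_j^\xi\,\mathbb EQ_{X'}(x,r_j).$$
For $j=0$, (9) gives the same bound with $X$ in place of $X'$.

**Step 4: summation.** Integrate over $x\in U_z$. Use (8), the inequality $\|e'\|\le\|e\|$, and $S(r_j)\le2^{2sj}S(h)$. The finite values of $j(x)$ contribute at most
$$Ch^{2s}\sum_{j\ge0}2^{j(4s-dk)}\big(S(h)+\mathbb E\|e\|^2\big),$$
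and the series converges.

By (10), the event $j(x)=\infty$ has probability at most $C\exp(-ch^{-d})$. We always have $|e(x)|^2\le C\|f\|^2\le Ch^{-2s}S(h)$. So this event contributes at most $Ch^{2s}S(h)$. Since $S(h)\le S(t)$, the proposition follows. ∎

### F Proof of Theorem 4

Put $m(\lambda)=\sum_{\lambda_k\le\lambda}f_k^2/\lambda_k$. We show that $m(\lambda)\asymp\lambda^q$ as $\lambda\downarrow0$.

Let $g=\sum_{\lambda_k\le\lambda}f_k\varphi_k$. Then $\langle f,g\rangle=\|g\|^2=m(\lambda)$ and $\|g\|_\rho^2\le\lambda\|g\|^2$. Inequality (3) with $r=\lambda^q$ gives $m(\lambda)\le CS(\lambda^q)\le C\lambda^q$. Since $m$ is bounded, the bound $C\lambda^q$ holds for all $\lambda>0$. As $q<1$, dyadic summation yields
$$\sum_{\lambda_k>\lambda}f_k^2/\lambda_k^2\le C\lambda^{q-1}.$$

Now take $g_t$ from Proposition 8. It is supported where $\rho\le Ct^\gamma$, so (5) gives $\|g_t\|_\rho^2\le Ct^{1/q}\|g_t\|^2$. Splitting the eigenfunction expansion of $\langle f,g_t\rangle$ at $\lambda$, we obtain for small $t$
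$$ct\le\frac{\langle f,g_t\rangle^2}{\|g_t\|^2}\le2m(\lambda)+C\lambda^{q-1}t^{1/q}.$$
The choice $t=\varepsilon\lambda^q$ with a small fixed $\varepsilon$ gives $m(\lambda)\ge c\lambda^q$.

It follows that $m(\lambda)-m(\varepsilon'\lambda)\asymp\lambda^q$ for a small fixed $\varepsilon'$. The two sums in the theorem are $\int\lambda^{1-p}\,dm(\lambda)$ and $\int\lambda e^{-2\lambda\tau}\,dm(\lambda)$. Summing over geometric intervals proves both claims. ∎

### G Proof of Theorem 5

**G.1 Regularity.** We use Theorem 4.4 of Grubb (2015) in the following form. Let $P$ be a classical operator of order $2\mu$ with even symbol and positive principal symbol, so that it has type and factorization index $\mu$. Let $w\in H^\sigma$, $\sigma>\mu-\frac12$, be supported in $\bar\Omega$, with $Pw|_\Omega\in C^\infty(\bar\Omega)$. Then $w\in\mathcal E_\mu(\bar\Omega)$. This means that, for an integer $k\ge0$ with $\mu+k>-1$, the distribution $w$ is a finite sum of terms
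$$\mathsf D(1_\Omega\,\beta^{\mu+k}\phi).$$
Here $\mathsf D$ is a smooth differential operator of order at most $k$, $\phi$ is smooth, and $\beta$ is a smooth defining function that is positive in $\Omega$.

By (K1), the principal symbol of $K$ is positive. We apply the theorem to $P=K$ and $w=u$, with $\mu=\sigma=-s$ and $k=\lceil s\rceil$. It gives, for small $t$,
$$|u|\le Cb^{-s}\ \text{ in }\Omega,\qquad\|\chi_{x,t}u\|_{-s,t}^2\le Ct^d\ \text{ if }b(x)\le3Lt. \tag{11}$$
For the second bound, rescale by $t$ around $x$. The functions $(\beta(x+t\,\cdot)/t)_+^{k-s}$ are bounded in $H^{k-s}_{\rm loc}$. So $t^su(x+t\,\cdot)$ is bounded in $H^{-s}_{\rm loc}$, and scaling back gives the claim.

**G.2 Lower bound.** Let $|X|\le n$. The points within $2Lt$ of $X$ have volume at most $Cnt^d$. By (11) and Proposition 8(c),
$$Z_X(t)\ge S_\partial(t)-Cnt^d\ge ct-Cnt^d.$$
Take $t=\varepsilon n^{-1/(d-1)}$ with $\varepsilon$ small, so that $Z_X(t)\ge ct/2$. Apply Lemma 10 with $r'=\varepsilon't$ and use $S(r')\le Cr'$. For small $\varepsilon'$, this gives $\|f-\hat f\|_\rho^2\ge ct^{2s+1}$ for every $\hat f\in\mathcal A(X)$.

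**G.3 The training set.** Since $d\ge3$ and $s>3/2$, we can fix $\vartheta$ with
$$\frac1d<\vartheta<\frac12-\frac1{4s}.$$
For small $t$, put $z_i=16L\,2^it$ and $h_i=2^{i\vartheta}t$, for all $i\ge0$ with $z_i\le\operatorname{diam}\Omega$. Choose $c_0$ so that the lattice $c_0\mathbb Z^d$ fills every unit ball. Define
$$X=\bigcup_i\{x\in\Omega\cap c_0h_i\mathbb Z^d:\ b(x)\le8z_i\}.$$
Then $|X|\le C\sum_iz_ih_i^{-d}\le Ct^{1-d}$. Let $e=f-P_Xf$. We will prove
$$\|e\|_{L^2(\Omega)}\le Ct^s\big(t^{1/2}+\|e\|\big). \tag{12}$$
Given (12), the identity $\|e\|^2=\langle f,e\rangle$, inequality (3) and $S(t)\le Ct$ imply $\|e\|^2\le Ct$. Then $\|e\|_\rho^2\le Ct^{2s+1}$, and taking $t\asymp n^{-1/(d-1)}$ proves the theorem.

If $b(x)\le z_0$, then $X$ fills $D_{x,t}$. By Lemma 6(b), the $L^2$ norm of $e$ on this layer is at most $Ct^s\|e\|$. For the remaining shells, we show below that
$$\|e\|_{L^2(\Omega\cap\{z_i\le b\le2z_i\})}\le C\,(h_i^2/z_i)^s\big(z_i^{1/2}+\|e\|\big). \tag{13}$$
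These bounds sum to (12), because $s(1-2\vartheta)>\frac12$.

**G.4 The interior estimate.** Fix $i$, and write $z=z_i$, $h=h_i$ and $k=\lceil s\rceil$. Choose cutoffs $\phi_0,\dots,\phi_k$ supported in $\Omega\cap\{z/2<b<4z\}$, whose derivatives of order $m$ are $O(z^{-m})$. We require $\phi_0=1$ on the shell in (13), and $\phi_{j+1}=1$ within distance $cz$ of $\operatorname{supp}\phi_j$.

Let $G=\zeta Ku_e$, where $\zeta$ is a fixed cutoff equal to $1$ near $\bar\Omega$. Then $G=e$ on $\Omega$ and $\|G\|_s\le C\|e\|$. Put $G_j=\phi_jG$. This function vanishes on the whole lattice $c_0h\mathbb Z^d$. Also, $X$ fills $B(x,h)$ whenever $\chi_{x,h}\phi_j\ne0$. Lemma 6(a) and (b) therefore give
$$\|G_j\|_{s,h}\le C\|G_j\|_s,\qquad\|G_j\|_s\le C\|e\|. \tag{14}$$

Let $A$ be a parametrix of $K$ near $\bar\Omega$, of order $2s$. On $\Omega$ we have $AG=u_e+R$, with $\|R\|_{L^2(\Omega)}\le C\|e\|$. We need two estimates, uniformly in $z$:
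$$\|[A,\phi_j]g\|_{1-s,z}\le Cz^{-1}\|g\|_{s,z},\qquad\|\phi_jAg\|_0\le Cz^{-s}\|g\|_s. \tag{15}$$
The second is claimed for $g$ vanishing within distance $cz$ of $\operatorname{supp}\phi_j$.

To prove them, write $A=A_0+A_1$, where $A_0$ is $A$ applied after a smooth cutoff to frequencies $|\omega|\le2/z$. Then $\|A_0g\|_0\le Cz^{-s}\|g\|_s$, which gives both estimates for $A_0$.

In the variable $x/z$, the operators $z^{2s}A_1$ have uniformly bounded symbols of order $2s$, vanishing for $|\omega|\le1$. The cutoffs have uniformly bounded derivatives. The commutator thus has order $2s-1$, which gives the first estimate. For the second, write $z^{2s}A_1=A_2\Delta^k$ in this variable, with $A_2$ uniformly of order $2s-2k$. The distribution $\Delta^kg$ vanishes near $\operatorname{supp}\phi_j$, and its $H^{s-2k}$ norm is at most $\||\omega|^s\widehat g\|_{L^2}$. Pseudolocality of $A_2$ and scaling back give the second estimate.

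Now, with $(\cdot,\cdot)$ denoting the $L^2$ pairing,
$$(AG_j,G_j)=([A,\phi_j]G_{j+1},G_j)-(\phi_jA(G-G_{j+1}),G_j)+(AG,\phi_jG_j).$$
By (14), $\|G_j\|_0\le Ch^s\|G_j\|_s$ and $\|G_j\|_{s-1,z}\le Ch\|G_j\|_s$. The three terms are bounded in absolute value as follows.

- The first is at most $C(h/z)\|G_{j+1}\|_s\|G_j\|_s$, by (14) and (15).
- The second is at most $C(h/z)^s\|e\|\,\|G_j\|_s$, by (14) and (15).
- In the third, the point masses in $u_e$ contribute nothing, since $G$ vanishes on $X$. By (11), the term is at most $C(z^{1/2-s}+\|e\|)\,h^s\|G_j\|_s$.

Gårding's inequality gives $\operatorname{Re}(AG_j,G_j)\ge c\|G_j\|_s^2-C\|G_j\|_0^2$. The last term can be absorbed, because $h\le Ct^{1-\vartheta}\to0$. Hence
$$\|G_j\|_s\le C(h/z)\|G_{j+1}\|_s+C(h/z)^s\big(z^{1/2}+\|e\|\big).$$
Iterating $k$ times and using (14) gives $\|G_0\|_s\le C(h/z)^s(z^{1/2}+\|e\|)$. Since $\|G_0\|_0\le Ch^s\|G_0\|_s$, this proves (13). ∎

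## References

- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Bahri, Y., Dyer, E., Kaplan, J., Lee, J., Sharma, U. (2024). Explaining neural scaling laws. *PNAS*.
- Bietti, A., Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Bietti, A., Mairal, J. (2019). On the inductive bias of neural tangent kernels. *NeurIPS*.
- Bordelon, B., Canatar, A., Pehlevan, C. (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*.
- Borthagaray, J. P., Nochetto, R. (2023). Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. *J. Funct. Anal.*
- Caponnetto, A., De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- Cui, H., Loureiro, B., Krzakala, F., Zdeborová, L. (2021). Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. *NeurIPS*.
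- Dupont, T., Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*
- Grisvard, P. (1985). *Elliptic Problems in Nonsmooth Domains*. Pitman.
- Grubb, G. (2015). Fractional Laplacians on domains, a development of Hörmander's theory of μ-transmission pseudodifferential operators. *Adv. Math.*
- Hangelbroek, T. (2018). On a polyharmonic Dirichlet problem and boundary effects in surface spline approximation. *SIAM J. Math. Anal.*
- Hestness, J., et al. (2017). Deep learning scaling is predictable, empirically. arXiv:1712.00409.
- Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III*. Springer.
- Hsiao, G., Wendland, W. (2008). *Boundary Integral Equations*. Springer.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Jin, H., Montúfar, G. (2023). Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks. *JMLR*.
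- Johnson, M. J. (1998). A bound on the approximation order of surface splines. *Constr. Approx.*
- Johnson, M. J. (2000). Overcoming the boundary effects in surface spline interpolation. *IMA J. Numer. Anal.*
- Johnson, M. J. (2001). The $L_2$-approximation order of surface spline interpolation. *Math. Comp.*
- Kaplan, J., et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Karvonen, T., Santin, G., Wenzel, T. (2025). General superconvergence for kernel-based approximation. Preprint.
- Krieg, D., Novak, E., Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.*
- Krieg, D., Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*
- Lee, J., et al. (2019). Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*.
- Li, Y., Zhang, H., Lin, Q. (2023). On the asymptotic learning curves of kernel ridge regression under power-law decay. *NeurIPS*.
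- Löhndorf, M., Melenk, J. M. (2017). On thin plate spline interpolation. *Proceedings of ICOSAHOM 2016*.
- Nitsche, J., Schatz, A. (1974). Interior estimates for Ritz–Galerkin methods. *Math. Comp.*
- Paccolat, J., Spigler, S., Wyart, M. (2021). How isotropic kernels perform on simple invariants. *Mach. Learn.: Sci. Technol.*
- Rice, J., Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.*
- Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.*
- Sharma, U., Kaplan, J. (2022). Scaling laws from the data manifold dimension. *JMLR*.
- Sorscher, B., Geirhos, R., Shekhar, S., Ganguli, S., Morcos, A. (2022). Beyond neural scaling laws: beating power law scaling via data pruning. *NeurIPS*.
- Spigler, S., Geiger, M., Wyart, M. (2020). Asymptotic learning curves of kernel methods: empirical data versus teacher–student paradigm. *J. Stat. Mech.*
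- Tomasini, U., Sclocchi, A., Wyart, M. (2022). Failure and success of the spectral bias prediction for Laplace kernel ridge regression: the case of low-dimensional data. *ICML*.
- Velikanov, M., Yarotsky, D. (2021). Explicit loss asymptotics in the gradient descent training of neural networks. *NeurIPS*.
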